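\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}

\title{Nontrivial convex quantum resource theories in finite dimension
$n\geq 3$ require infinitely many second laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A family of second laws is a collection of functions that jointly decide which
transitions are possible and that all increase strictly along every irreversible
one. Hack, Braun and Gottwald showed that majorization on three or more outcomes
has no finite family of this kind. Here, we consider arbitrary nontrivial resource
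theories on a finite-dimensional state space in which the free states form a
compact convex set and mixing with them is free. No regularity is imposed on the
functions. If the set of free operations is closed, we prove that the smallest
family has one, two or countably many members, and we characterize each case. For
quantum systems of dimension at least three, we deduce that no such theory, closed
or not, has a finite family. If the free operations form a convex set, this remains
true after discarding any null set of states. This strengthens a recent theorem of
Ao, de Vicente and Streltsov, which excludes a single function. We also determine
all exceptions among the closed theories of a qubit or of a classical system, and
recover the result on majorization as a special case. Lastly, for majorization on
three or more outcomes, we show that each impossible transition is forbidden by
infinitely many members of any family of second laws.
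\end{abstract}

\section{Introduction}

In equilibrium thermodynamics, entropy does two jobs at once: it decides whether an
adiabatic transition is possible, and its strict increase signals that the
transition cannot be undone \cite{LY}. For small systems, the possible transitions
are instead described by preorders with incomparable states, such as majorization
and thermo-majorization \cite{MOA,HO}. Hack, Braun and Gottwald \cite{HBG} asked
how many functions are then needed to do both jobs, and called a collection that
does so a \emph{family of second laws}. Their main theorem states that, for
majorization on at least three outcomes, the smallest such family is countably
infinite.

Majorization is only one of many resource theories \cite{CG}, and one may hope that
another choice of free states and operations leads to a finite family. Ao, de
Vicente and Streltsov \cite{AVS} recently proved that, for a quantum system of
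finite dimension at least three, no nontrivial choice leads to a \emph{single}
function. They asked how many monotones are required instead.

Our aim is to count the second laws of every finite-dimensional resource theory in
which the free states form a nonempty, proper, compact and convex set, and in which
mixing with a free state is a free operation. We show that a finite family forces
the non-free states to split, under approximate conversion, into mutually
incomparable chains. As a consequence, if the set of operations is closed, then
the smallest family has one, two or countably many members. On a quantum system of
dimension at least three the splitting is impossible, so that there is never a
finite family. This answers the question in \cite{AVS} for strict monotones. On a
classical system the splitting occurs only if each chain is ordered by the
probabilities of fixed events, which excludes majorization on three or more
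outcomes. We also strengthen the theorem of \cite{HBG} in its own setting: there,
every single impossible transition needs infinitely many laws, and so does every
set of distributions of positive measure.

We introduce resource theories in Section \ref{sec:theories} and illustrate the
three possible numbers in Section \ref{sec:example}. Section \ref{sec:laws} recalls
the families of second laws and discusses earlier work. We prove the general
theorem in Section \ref{sec:main}, treat quantum and classical systems in Sections
\ref{sec:quantum} and \ref{sec:classical}, and give applications in Section
\ref{sec:applications}.

\section{Majorization, mixing, and resource theories}
\label{sec:theories}

Let $\mathbb P_\Omega$ be the set of probability distributions on a finite set
$\Omega$, and let $u_k(p)$ be the sum of the $k$ largest entries of $p$. We say that
$q$ majorizes $p$ if $u_k(p)\leq u_k(q)$ for all $k$ or, equivalently, if $p=Mq$ for
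a doubly stochastic matrix $M$ \cite{MOA}. These matrices can be composed, they fix
the uniform distribution, and they include the operation that replaces the input by
the uniform distribution with some probability. We retain only these properties.

A \emph{state space} is a compact convex subset $K$ of a finite-dimensional real
vector space. The main examples are $\mathbb P_\Omega$ and the set $\mathcal D_n$ of
density matrices on $\mathbb C^n$. Open sets are understood relative to $K$, and
measure means Lebesgue measure on the affine hull of $K$.

\begin{defi}[Resource theory]
\label{def:theory}
A \emph{resource theory} on $K$ consists of a nonempty compact convex set
$F\subsetneq K$ of \emph{free states} and a set $\mathcal O$ of affine maps $K\to K$
such that
\begin{enumerate}[label=(\alph*)]
\item $\mathcal O$ is closed under composition and $\Lambda(F)\subseteq F$ for all
$\Lambda\in\mathcal O$;
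\item $\mathcal O$ contains the \emph{partial replacements}
$x\mapsto\lambda x+(1-\lambda)\nu$, for all $\lambda\in[0,1]$ and $\nu\in F$.
\end{enumerate}
We write $x\preceq y$ if $x=\Lambda y$ for some $\Lambda\in\mathcal O$. The theory is
\emph{convex} if $\mathcal O$ is convex, and \emph{closed} if $\mathcal O$ is
topologically closed.
\end{defi}

Condition (b) is automatic if $\mathcal O$ is convex and contains the identity and the
preparations of free states, as is usually assumed. On $\mathcal D_n$, the operations
are positive trace-preserving maps. We do not need complete positivity.

The closure $\overline{\mathcal O}$ is compact and defines a resource theory with the
same free states. We denote its preorder, that of \emph{approximate conversion}, by
$\sqsubseteq$, and write $x\approx y$ if $x\sqsubseteq y\sqsubseteq x$. By compactness,
$\sqsubseteq$ is a closed subset of $K\times K$. In a closed theory, it equals
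$\preceq$.

We will measure how far a state is from being free. An \emph{effect} is an affine
function $W:K\to[0,1]$. The distance $\delta(x,y)\coloneqq\max_W(W(x)-W(y))$ is a
norm of $x-y$, and no affine map $K\to K$ increases it. On $\mathcal D_n$ and
$\mathbb P_\Omega$ it equals $\frac12\|x-y\|_1$. Put
$h(W)\coloneqq\max_{\nu\in F}W(\nu)$ and
\begin{equation}
\label{eq:R}
R(x)\coloneqq\min_{\nu\in F}\delta(x,\nu)=\max_W\bigl(W(x)-h(W)\bigr),
\end{equation}
where the equality is the minimax theorem. An effect attaining this maximum is a
\emph{witness} of $x$. The function $R:K\to[0,1]$ is continuous and convex, vanishes
exactly on $F$, and satisfies $R(x)\leq R(y)$ if $x\sqsubseteq y$. Moreover,
\begin{equation}
\label{eq:mix}
R(\lambda x+(1-\lambda)\nu)\leq\lambda R(x)\qquad(\nu\in F,\ 0\leq\lambda\leq1).
\end{equation}
Equality holds if $\nu$ is a free state nearest to $x$, since the mixture is then at
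distance $(1-\lambda)R(x)$ from $x$.

\section{Example: Two compartments}
\label{sec:example}

Three theories considered in \cite{HBG} show what can happen for a gas distributed
over two compartments. Suppose first that the equilibrium is $(1/2,1/2)$ and that we
may both let the gas relax and exchange the compartments. Only the distance to
equilibrium matters, and entropy alone is a family of second laws. If the exchange
is forbidden, then an excess on the left cannot become an excess on the right. The
states out of equilibrium now form two incomparable chains, and two functions are
necessary and sufficient. Finally, suppose that the equilibrium has full support but
is not uniform, and allow all stochastic matrices that fix it. There are again two
chains, but some transitions between them are possible, and infinitely many functions
are needed \cite[Theorem 3]{HBG}.

The following definition describes what the first two cases have in common.

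\begin{defi}[Radial theory]
\label{def:radial}
A resource theory is \emph{radial} if $K\setminus F$ can be partitioned into nonempty
open sets, called \emph{branches}, such that, for all $x,y\notin F$,
\[
x\sqsubseteq y\iff x\text{ and }y\text{ lie in the same branch and }R(x)\leq R(y).
\]
\end{defi}

Since the branches are open and disjoint, there are at most countably many, and every
connected set of non-free states lies in one of them.

\section{The second law in resource theories}
\label{sec:laws}

\subsection{The families of second laws}

Write $x\sim y$ if $x\preceq y\preceq x$, and $x\prec y$ if $x\preceq y$ and
$y\not\preceq x$. Following \cite{HBG}, we call real-valued functions $(f_i)_{i\in I}$
a \emph{family of second laws on $S\subseteq K$} if $g_i\coloneqq-f_i$ satisfy, for all
$x,y\in S$,
\begin{align}
x\preceq y&\iff g_i(x)\leq g_i(y)\text{ for all }i\in I,\label{eq:complete}\\
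x\prec y&\ \Longrightarrow\ g_i(x)<g_i(y)\text{ for all }i\in I.\label{eq:strict}
\end{align}
In other words, $(g_i)_{i\in I}$ is a Richter--Peleg multi-utility \cite{ABZ}. If $S$
is not mentioned, then $S=K$. We always work with the $g_i$, and we assume neither
continuity nor measurability.

\subsection{Counting second laws in the literature}

The lower bound in \cite{HBG} is obtained by finding, on two line segments of
distributions, a copy of an ordered set from \cite{HBGdim} that has no finite family.
This relies on the explicit description of majorization, and it gives no information
once those segments are discarded. For continuous functions there is a general
obstruction: by Schmeidler's theorem \cite{Schmeidler}, a finite continuous family on a
connected space with an irreversible transition forces the preorder to be total (see
\cite{ABZ}). The second example of Section \ref{sec:example} shows that this fails
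without continuity.

In quantum resource theories, the usual requirement is \eqref{eq:complete} alone. Gour
\cite{Gour} excluded finite families of faithful, strongly monotone functions for
mixed-state entanglement. Datta, Ganardi, Kondra and Streltsov \cite{DGKS} excluded
finite families of continuous faithful monotones whenever some pure state is free. They
also proved that one function suffices exactly when approximate conversion is a total
preorder, and classified the qubit theories where this happens. The theorem of
\cite{AVS} says that it never happens on $\mathcal D_n$ for $n\geq3$, and the same
paper gives classical examples where it does. Under \eqref{eq:complete} alone one
cannot pass from one function to finitely many, as the partial sums of eigenvalues show
for unital channels. Condition \eqref{eq:strict} is therefore essential in what follows.

Our proofs use several known ideas. Separating irreversible pairs by rational numbers
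goes back to Debreu's treatment of the lexicographic order \cite{Debreu}. The function
$\tau$ below is a cost relative to a chain of reference states, as in \cite{GS}. The use
of $R$ and of pure states to study total preorders is from \cite{DGKS}, and the
comparison of a full-rank state with a state of rank two at the end of the proof of
Theorem \ref{thm:quantum} also appears in \cite{AVS}. The main new point is that a
finite family of arbitrary functions forces a theory to be radial.

\section{A closed resource theory needs one, two or infinitely many second laws}
\label{sec:main}

We now show that the three cases in Section \ref{sec:example} are the only ones.

\begin{theorem}
\label{thm:main}
Consider a resource theory on a state space $K$, as in Definition \ref{def:theory}.
\begin{enumerate}[label=(\roman*)]
\item If it has a finite family of second laws, then it is radial. The same holds if it
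is convex and has a finite family of second laws on the complement of a null set.
\item If it is closed, then its smallest family of second laws has one member if it is
radial with one branch, has two members if it is radial with more than one branch, and
is countably infinite otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g_1,\dots,g_N$ satisfy \eqref{eq:complete} and \eqref{eq:strict} on $S$. We
treat together \emph{case A}, where $S=K$, and \emph{case B}, where the theory is convex
and $K\setminus S$ is null. In case B we may shrink $S$ and assume it is Borel. We will
show that two states are $\sqsubseteq$-comparable if they have a common upper bound
(Steps 1 and 2) or a common non-free lower bound (Steps 3 and 4).

Fix $\mu$ in the relative interior of $F$ and put
\[
x_t\coloneqq tx+(1-t)\mu\qquad(x\in K,\ 0\leq t\leq1).
\]
Since $(x_t)_s=x_{st}$, condition (b) and \eqref{eq:mix} give
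\begin{equation}
\label{eq:ray}
x_s\preceq x_t\quad\text{and}\quad R(x_s)\leq\tfrac st R(x_t)\qquad(0\leq s<t\leq1).
\end{equation}
Let $S'$ be the set of $x\in K$ such that $x_t\in S$ for almost every $t\in(0,1)$. In
case A, $S'=K$. In case B, $K\setminus S'$ is null by Fubini's theorem, since
$x\mapsto x_t$ is an injective affine map for every $t>0$.

\medskip\noindent
\emph{Step 1. If $x,y\in S'$ and $x\preceq y$, then $x\approx y_t$ for some
$t\in[0,1]$.}

Choose $\varepsilon>0$ such that $\mu+\varepsilon(\mu-\nu)\in F$ for all $\nu\in F$, and
put $\kappa\coloneqq\varepsilon/(1+\varepsilon)$. We first check that, for all
$v,w\in K$,
\begin{equation}
\label{eq:gain}
v\preceq w\ \Longrightarrow\ v_s\preceq w_{1-\kappa(1-s)}\qquad(0<s<1).
\end{equation}
Let $v=\Lambda w$ with $\Lambda\in\mathcal O$, and let
$a\coloneqq(s+\varepsilon)/(1+\varepsilon)\in(s,1)$. Then
$a-s=\varepsilon(1-a)=\kappa(1-s)$, and hence
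\[
a\,\Lambda(w_{s/a})+(1-a)\bigl(\mu+\varepsilon(\mu-\Lambda\mu)\bigr)=sv+(1-s)\mu=v_s.
\]
Thus $v_s\preceq w_{s/a}$, and \eqref{eq:gain} follows from $s/a\leq1-(a-s)$.

If $x$ is free, then $t=0$ proves the claim. Otherwise, fix $s_0\in(0,1)$ with
$b\coloneqq R(x_{s_0})>0$ and define
\[
\tau(s)\coloneqq\inf\{t\in[0,1]:x_s\preceq y_t\}\qquad(s_0\leq s\leq1).
\]
If $x_s\preceq y_t$, then $b\leq R(x_s)\leq R(y_t)\leq t$, so $\tau(s)\geq b$. For
$s_0\leq s'<s\leq1$, we apply \eqref{eq:gain} with parameter $s'/s$ to every relation
$x_s\preceq y_t$. This gives $\tau(s')\leq\tau(s)\bigl(1-\kappa(1-s'/s)\bigr)$, whence
\[
\tau(s)-\tau(s')\geq\kappa b\,(s-s').
\]
It follows that $0<\tau(s)<1$ for $s<1$, and that $\tau$ has a Lipschitz inverse on its
range. In particular, preimages of null sets under $\tau$ are null.

The set $T\coloneqq\{t\in(0,1):y_t\in S\}$ has full measure, so it is dense in $(0,1)$.
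Each function $t\mapsto g_i(y_t)$ is non-decreasing on $T$, and is therefore continuous
relative to $T$ outside a countable set. Hence, for almost every $s\in(s_0,1)$, we have
$x_s\in S$, and $t^*\coloneqq\tau(s)$ is a point of $T$ at which all these functions are
continuous. Fix such an $s$.

For $t\in T$ with $t>t^*$ we have $g_i(x_s)\leq g_i(y_t)$ for all $i$. Letting
$t\downarrow t^*$ and using \eqref{eq:complete}, we get $x_s\preceq y_{t^*}$. For
$t\in T$ with $t<t^*$ there is an index $i$ with $g_i(x_s)>g_i(y_t)$. As the family is
finite, one index serves along a sequence $t\uparrow t^*$, and it satisfies
$g_i(x_s)\geq g_i(y_{t^*})$. By \eqref{eq:strict}, we conclude that
$x_s\sim y_{\tau(s)}$. Letting $s\uparrow1$ through such values proves the claim, because
$\tau$ is monotone and $\sqsubseteq$ is closed.

\medskip\noindent
\emph{Step 2. For all $x,x',y\in K$,}
\begin{equation}
\label{eq:chain}
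x\sqsubseteq y,\quad x'\sqsubseteq y,\quad R(x)\leq R(x')
\quad\Longrightarrow\quad x\sqsubseteq x'.
\end{equation}

Let $Z$ be the set of pairs $(\Lambda,y)\in\overline{\mathcal O}\times K$ such that
$\Lambda y\approx y_t$ for some $t\in[0,1]$. It is closed. In case A, it contains
$\mathcal O\times K$ by Step 1. In case B, let $\Lambda\in\mathcal O$ be injective. For
almost every $y$, both $y$ and $\Lambda y$ lie in $S'$, so $Z$ contains
$\{\Lambda\}\times K$. The injective maps are dense in $\mathcal O$, since, for any
$\Lambda\in\mathcal O$, the map $(1-\lambda)\Lambda+\lambda\,\mathrm{id}\in\mathcal O$ is
injective for all but finitely many $\lambda\in[0,1]$. In both cases, then,
$Z=\overline{\mathcal O}\times K$.

In \eqref{eq:chain} we can thus write $x\approx y_t$ and $x'\approx y_{t'}$. If
$t\leq t'$, we are done. If $t>t'$, then $R(x)\leq R(x')\leq(t'/t)R(x)$ by
\eqref{eq:ray}. In this case $x$ is free and lies below every state.

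\medskip\noindent
For $r>0$, let $V_r\coloneqq\{y:R(y)>r\}$. Below each $y\in V_r$ there is a state $w$
with $R(w)=r$, namely a suitable $y_t$. By \eqref{eq:chain}, its $\approx$-class depends
only on $y$, and we denote it by $\pi_r(y)$. The fibres $\{y\in V_r:w\sqsubseteq y\}$ of
$\pi_r$ are closed in $V_r$, and $\sqsubseteq$-comparable elements of $V_r$ lie in the
same fibre.

\medskip\noindent
\emph{Step 3. The map $\pi_r$ is constant along every path in $V_r$.}

We first show that $\pi_r$ takes countably many values on $V_r\cap S'$. For each $y$ in
this set, choose $t<t'$ such that $y^-\coloneqq y_t$ and $y^+\coloneqq y_{t'}$ lie in
$V_r\cap S$. By \eqref{eq:ray}, $y^-\prec y^+$, so we can attach to $y$ a vector
$\xi\in\mathbb Q^N$ with $g_i(y^-)<\xi_i<g_i(y^+)$ for all $i$. If $y$ and $z$ receive
the same vector, then $y^-\preceq z^+$, and therefore
$\pi_r(y)=\pi_r(y^-)=\pi_r(z^+)=\pi_r(z)$.

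In case A, the preimages of the fibres under a path partition $[0,1]$ into countably many
closed sets. Sierpi\'nski's theorem \cite{Sierpinski} states that only one member of such
a partition can be nonempty, which proves the claim.

In case B, let $V$ be a connected component of $V_r$. It is open, so some fibre
$E=\{y\in V_r:w\sqsubseteq y\}$, with $R(w)=r$, meets it in a set of positive measure. It
suffices to prove that $E$ is open, for then $V\subseteq E$. For each $y\in E$ we have
$R(y_r)\leq r$, so $y_r\sqsubseteq w$ by \eqref{eq:chain}. Given $z\in E$, the convex set
$D\coloneqq\{x:x\sqsubseteq z\}$ thus contains $\{y_r:y\in E\}$ and has positive measure.
Its interior is therefore dense in it, and contains a point $\Lambda z$ with
$\Lambda\in\overline{\mathcal O}$ and $R(\Lambda z)>r$. For all $z'$ near $z$ we get
$\Lambda z'\in D\cap V_r$, and hence $\pi_r(z')=\pi_r(\Lambda z')=\pi_r(z)$.

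\medskip\noindent
\emph{Step 4. If $x\notin F$, $x\sqsubseteq y$, $x\sqsubseteq z$ and $R(y)\leq R(z)$,
then $y\sqsubseteq z$.}

We may replace $z$ by a state $z_t$ with $R(z_t)=R(y)$, which is still above $x$ by
\eqref{eq:chain}. So assume $R(y)=R(z)$ and put $\lambda\coloneqq R(x)/R(y)\in(0,1]$. Let
$\nu$ be a free state nearest to $y$. By the equality case of \eqref{eq:mix}, the state
$\lambda y+(1-\lambda)\nu$ has the same value of $R$ as $x$. By \eqref{eq:chain}, some
$\Lambda\in\overline{\mathcal O}$ maps it to $x$. Setting $y'\coloneqq\Lambda y$ and
arguing in the same way for $z$, we obtain
\[
x=\lambda y'+(1-\lambda)\nu'=\lambda z'+(1-\lambda)\nu'',\qquad
y'\sqsubseteq y,\quad z'\sqsubseteq z,\quad \nu',\nu''\in F.
\]
Taking convex combinations of the two expressions, we see that every $v$ on the segment
$[y',z']$ satisfies $x\in\lambda v+(1-\lambda)F$. By \eqref{eq:mix},
$R(v)\geq R(x)/\lambda=R(y)$. For $0<r<R(y)$ the segment thus lies in $V_r$, and Step 3
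gives $\pi_r(y)=\pi_r(y')=\pi_r(z')=\pi_r(z)$. With $r=R(y_t)$, this shows that
$y_t\sqsubseteq z$ for all $t<1$ close to $1$. Hence $y\sqsubseteq z$.

\medskip\noindent
We can now finish the proof of (i). By Steps 2 and 4, $\sqsubseteq$-comparability is an
equivalence relation on $K\setminus F$. By \eqref{eq:chain}, each class is ordered by the
value of $R$. Every $y\notin F$ has a convex neighbourhood contained in some $V_r$. By
Step 3, the states in this neighbourhood have a common non-free lower bound, and by Step 4
they are comparable. The classes are therefore open, and the theory is radial.

\medskip\noindent
(ii) Now $\preceq$ and $\sqsubseteq$ agree. Since $F\neq K$, the empty family does not
satisfy \eqref{eq:complete}. If the theory is radial with one branch, then $g_1=R$
satisfies \eqref{eq:complete} and \eqref{eq:strict}. If it has several branches
$C_1,C_2,\dots$, then it has incomparable states and one function is not enough. Let
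$g_1=g_2=0$ on $F$, and put
\[
g_1(x)\coloneqq j+R(x),\qquad g_2(x)\coloneqq2^{-j}(1+R(x))\qquad(x\in C_j).
\]
Both functions are positive and increase strictly with $R$ on each branch. Since
$0<R\leq1$ there, they rank states from different branches in opposite ways. So they
satisfy \eqref{eq:complete} and \eqref{eq:strict}.

By (i), it only remains to give a countable family for every closed theory. We combine the
monotones of \cite[Eq.~(8)]{DGKS} with the perturbation used in \cite{ABZ,HBG}. Take a
dense sequence $(z^k)_{k\geq1}$ in $K$ and let
$v_k(x)\coloneqq\min\{\delta(x,w):w\preceq z^k\}$. Each $v_k$ is monotone, because the
operations do not increase $\delta$. Suppose that $v_k(x)\leq v_k(y)$ for all $k$. Along a
subsequence with $z^k\to y$ we have $v_k(x)\leq\delta(y,z^k)\to0$, so $x\preceq y$ by
closedness. Thus $(v_k)$ satisfies \eqref{eq:complete}, and
$v\coloneqq\sum_k2^{-k}v_k$ satisfies \eqref{eq:strict}. The family
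$(v_k+v/m)_{k,m\geq1}$ satisfies both.
\end{proof}

\section{An infinite family of second laws is needed beyond the qubit}
\label{sec:quantum}

By Theorem \ref{thm:main}, what is left is to find the radial theories. We begin with a
fact common to quantum and classical systems. We regard $\mathbb P_\Omega$ as the set of
diagonal density matrices, and identify effects with matrices $0\leq W\leq\mathbb I$,
diagonal in the classical case, through $W(\rho)=\tr(W\rho)$. A pure state is a projector
of rank one, so it is also an effect.

\begin{proposition}
\label{prop:witness}
Let $C$ be a branch of a radial theory on $\mathcal D_n$ or $\mathbb P_\Omega$, and let
$c\coloneqq\sup_CR$.
\begin{enumerate}[label=(\roman*)]
\item $C$ contains a pure state, and every pure $\psi\in C$ satisfies $R(\psi)=c$ and
$h(\psi)=1-c$.
\item Every $\rho\in C$ of full rank has exactly one witness $W$. It is a projector that
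commutes with $\rho$, and $h(W)=1-c$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the known fact that no non-free pure state $\psi$ lies below a state $\rho$ of full
rank (cf.\ \cite{FL}). Indeed, every state occurs with positive weight in some convex
decomposition of $\rho$. So $\Lambda\rho=\psi$ forces $\Lambda$ to send all states,
including the free ones, to $\psi$.

(i) Let $W$ be a witness of a state in $C$. The set $\{x:W(x)>h(W)\}$ is convex, misses $F$
and meets $C$, so it is contained in $C$. It contains a pure state $\phi$ with
$W(\phi)=\|W\|$. Thus $C$ contains a pure state.

Let $\psi\in C$ be pure. If $R(\psi)<c$, then the open set $C$ contains a state $\rho$ of
full rank with $R(\rho)>R(\psi)$. This gives $\psi\sqsubseteq\rho$, which is impossible.
Hence $R(\psi)=c$, and $h(\psi)\geq1-c$ by \eqref{eq:R}. Now let $W$ be a witness of
$\psi$, and take $\phi$ as above. From $\|W\|-h(W)\leq R(\phi)\leq c=W(\psi)-h(W)$ we get
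$W(\psi)=\|W\|$. Moreover, $\|W\|=1$, since otherwise the effect $W/\|W\|$ would give a
larger value in \eqref{eq:R}. Therefore $W\geq\psi$ and $h(\psi)\leq h(W)=1-c$.

(ii) Fix a pure $\psi\in C$ and a free state $\nu$ nearest to it. Splitting into positive
and negative parts, we have $\psi-\nu=c(\alpha-\chi)$ for two states $\alpha,\chi$. Since
$\tr(\psi(\psi-\nu))\geq1-h(\psi)=c$, necessarily $\alpha=\psi$.

Put $r\coloneqq R(\rho)$. Then $0<r<c$, because $\psi\not\sqsubseteq\rho$. With
$a\coloneqq1-c+r\in(0,1)$, consider
\[
\sigma\coloneqq\tfrac rc\,\psi+\bigl(1-\tfrac rc\bigr)\nu=\nu+r(\psi-\chi)=a\psi+(1-a)\chi.
\]
We have $\sigma\sqsubseteq\psi$, and $R(\sigma)=r$ by the equality case of \eqref{eq:mix}.
So $\sigma\in C$, and $\rho=\Gamma\sigma$ for some $\Gamma\in\overline{\mathcal O}$. Any
witness $W$ of $\rho$ satisfies
\[
r=W(\rho)-h(W)\leq W(\Gamma\sigma)-W(\Gamma\nu)=r\bigl(W(\Gamma\psi)-W(\Gamma\chi)\bigr).
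\]
Hence $W(\Gamma\psi)=1$ and $W(\Gamma\chi)=0$. That is, $W$ is the identity on the support
of $\Gamma\psi$ and vanishes on that of $\Gamma\chi$. These supports span the whole space,
since $\rho=a\Gamma\psi+(1-a)\Gamma\chi$ has full rank. They are thus orthogonal
complements, and $W$ is the projector onto the first. In particular, $W$ is unique,
commutes with $\rho$, and satisfies $h(W)=W(\rho)-r=a-r=1-c$.
\end{proof}

In a quantum system the pure states form a connected set, so they all have to behave
alike. As we show next, only a qubit can accommodate this.

\begin{theorem}
\label{thm:quantum}
Consider a resource theory on $\mathcal D_n$, as in Definition \ref{def:theory}.
\begin{enumerate}[label=(\roman*)]
\item If $n\geq3$, then it has no finite family of second laws. If it is also convex, then
it has none on the complement of any null set. If it is closed, then its smallest family
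is countably infinite.
\item If $n=2$ and the theory is closed, then its smallest family is countably infinite,
with one exception: $F$ is a ball, possibly of radius zero, centred at $\mathbb I/2$, and
$\rho\preceq\sigma$ whenever the Bloch vector of $\rho$ is not longer than that of
$\sigma$. In that case one function suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the theory is radial. By Proposition \ref{prop:witness}(i), the continuous
function $R$ takes countably many values on the connected set of pure states, and one of
them is positive. Hence it equals a constant $c>0$ there, and all pure states lie in one
branch. As every branch contains a pure state, there is no other branch. Thus
\begin{equation}
\label{eq:total}
\rho\sqsubseteq\sigma\iff R(\rho)\leq R(\sigma),\qquad\text{and}\qquad
h(\psi)=1-c\ \text{ for all pure }\psi.
\end{equation}

For $n=2$, the second condition says that the support function of $F$, seen as a set of
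Bloch vectors, is the same in all directions. So $F$ is a centred ball, $R$ is a
non-decreasing function of the length of the Bloch vector, and a closed theory is in the
exceptional case. Conversely, the exceptional theories are radial with one branch. Theorem
\ref{thm:main} now gives (ii).

To obtain (i) from Theorem \ref{thm:main}, we derive a contradiction for $n\geq3$. We first
find an orthonormal basis whose projectors $e_1,\dots,e_n$ satisfy
\begin{equation}
\label{eq:generic}
h(e_i+e_j)>1-c\qquad\text{for all }i\neq j.
\end{equation}
For a fixed pair $(i,j)$ this condition is open, so it suffices to see that it is dense.
Given a basis, choose $\nu\in F$ with $\tr(e_i\nu)=1-c$. The compression of $\nu$ to the
orthogonal complement of $e_i$ has trace $c>0$. Hence a unitary that fixes $e_i$ and is
arbitrarily close to the identity moves $e_j$ to a position where $\tr(e_j\nu)>0$, as
required.

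Let $\rho$ be diagonal in such a basis, with distinct positive entries. If $\rho$ is not
free, then, by Proposition \ref{prop:witness}(ii), its witness is a nonzero diagonal
projector $W$ with $h(W)=1-c$. By \eqref{eq:generic}, it is one of the $e_i$. If $\rho$ is
free, then all its entries are at most $1-c$. In both cases,
\begin{equation}
\label{eq:diag}
R(\rho)=\max\bigl\{0,\ \max_i\rho_{ii}-(1-c)\bigr\}.
\end{equation}
By continuity, \eqref{eq:diag} holds for every diagonal state.

Finally, fix $a$ with $\max\{1/2,1-c\}<a<1$ and put
\[
\eta\coloneqq\frac{\mathbb I-e_1}{n-1},\qquad
\rho\coloneqq ae_1+(1-a)\eta,\qquad
\sigma\coloneqq ae_1+(1-a)e_2.
\]
By \eqref{eq:diag}, $R(\rho)=R(\sigma)=a-(1-c)>0$, and $e_1$ is a witness of $\rho$. By
\eqref{eq:total}, $\sigma=\Lambda\rho$ for some $\Lambda\in\overline{\mathcal O}$. The
effect $W(x)\coloneqq\tr(e_1\Lambda x)$ has $W(\rho)=a$ and $h(W)\leq1-c$, so it is a
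witness of $\rho$ as well. Since $\rho$ has full rank, $W=e_1$. Hence $\Lambda e_1=e_1$, and
$\Lambda\rho=\sigma$ yields $\Lambda\eta=e_2$. However, $1/(n-1)<1$, so \eqref{eq:diag}
gives $R(\eta)<c=R(e_2)$. This contradicts the monotonicity of $R$.
\end{proof}

The set of all channels that preserve $F$ is a closed convex theory, and $-R$ alone is a
family of second laws for it if its preorder is total \cite[Theorem 2]{DGKS}. Thus Theorem
\ref{thm:quantum}(i) contains \cite[Theorem 1]{AVS}, which we have not used in the proof.

The partial replacements cannot be dropped from the hypotheses. Take $F=\{\mu\}$, and let
$\mathcal O$ consist of the identity and the constant map to $\mu$. For any injection
$\iota:\mathcal D_n\setminus F\to(0,1)$, the functions $\iota$ and $1-\iota$, both extended
by zero at $\mu$, satisfy \eqref{eq:complete} and \eqref{eq:strict}.

\section{An infinite family of second laws is needed for classical systems, with explicit
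exceptions}
\label{sec:classical}

\subsection{Second laws of classical resource theories}

Classical radial theories exist for every $|\Omega|\geq2$: in the examples of \cite{AVS},
only the probability of one event matters. We show that all of them are assembled from
pieces of this kind.

\begin{theorem}
\label{thm:classical}
A resource theory on $\mathbb P_\Omega$ is radial if and only if there are disjoint nonempty
events $A_1,\dots,A_m\subseteq\Omega$, numbers $\theta_1,\dots,\theta_m\in[0,1)$ and an
equivalence relation $\equiv$ on $\{1,\dots,m\}$ such that
\begin{enumerate}[label=(\roman*)]
\item $\mathbb P_\Omega\setminus F$ is the disjoint union of the sets
$U_j\coloneqq\{p:p(A_j)>\theta_j\}$;
\item $\theta_j=\theta_k$ whenever $j\equiv k$;
\item for $p\in U_j$ and $q\in U_k$, we have $p\sqsubseteq q$ exactly when $j\equiv k$ and
$p(A_j)\leq q(A_k)$.
\end{enumerate}
Every other theory has no finite family of second laws. If it is convex, then it has none on
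the complement of any null set, and if it is closed, then its smallest family is countably
infinite.
\end{theorem}

\begin{proof}
Assume (i)--(iii), and take as branches the unions of the $U_j$ over the classes of
$\equiv$. They are open, totally preordered and mutually incomparable. If $p\in U_j$ lies
strictly below $q\in U_k$, then $p(A_j)<q(A_k)$. So $p\sqsubseteq\lambda q+(1-\lambda)\nu$
for some $\lambda<1$ and $\nu\in F$, and $R(p)<R(q)$ by \eqref{eq:mix}. Hence each branch is
ordered by $R$, and the theory is radial.

Conversely, let the theory be radial. Take a connected component $U$ of
$\mathbb P_\Omega\setminus F$, let $C$ be the branch containing it, and put
$\theta\coloneqq1-\sup_CR$. The set $U^\circ$ of distributions in $U$ with full support is
dense in $U$. It is also connected, because a path in the open set $U$ stays in $U$ when it
is mixed with a small amount of the uniform distribution. By Proposition
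\ref{prop:witness}(ii), each $p\in U^\circ$ has a unique witness, which is the indicator of
an event $A$ with $h(1_A)=\theta$. The sets $\{p\in U^\circ:R(p)=p(A)-h(1_A)\}$, for
$A\subseteq\Omega$, therefore form a finite partition of $U^\circ$ into relatively closed
sets. Only one can be nonempty. For the corresponding event $A$, continuity gives
\[
R(p)=p(A)-\theta\qquad\text{for all }p\in U.
\]
Thus $U$ is contained in $\{p:p(A)>\theta\}$. This set is convex, and it misses $F$ because
$h(1_A)=\theta$, so it equals $U$. The events belonging to different components are
disjoint, since $U$ contains the point masses on $A$. In particular, there are finitely
many components. We obtain (i)--(iii) by letting $j\equiv k$ if $U_j$ and $U_k$ lie in the
same branch. The remaining assertions follow from Theorem \ref{thm:main}.
\end{proof}

\begin{corollary}
\label{cor:classical}
Let $|\Omega|\geq3$. If all free distributions have full support, or if $F=\{d\}$ and $d$ is
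not a point mass, then the theory is not radial and has no finite family of second laws.
\end{corollary}

\begin{proof}
Suppose that it is radial. In the first case, the boundary of the simplex is a connected set
of non-free states, so it lies in one $U_j$. As $U_j$ is convex, $F$ is empty, which is
absurd. In the second case, $\mathbb P_\Omega\setminus\{d\}$ is connected, so it equals the
convex set $U_1$. Then $d$ is an extreme point, that is, a point mass.
\end{proof}

Point masses have to be excluded, since the stochastic matrices that fix one of them give a
total preorder \cite{AVS}.

\subsection{Second laws of majorization}

The doubly stochastic matrices form a closed convex theory, so Theorem \ref{thm:classical}
and Corollary \ref{cor:classical} contain \cite[Theorem 1]{HBG}. In this case, we can also
localize the need for infinitely many laws, either to one transition or to a small set of
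distributions.

\begin{theorem}
\label{thm:majo}
Let $|\Omega|\geq3$, and let $\preceq$ be majorization.
\begin{enumerate}[label=(\roman*)]
\item If $(-g_i)_{i\in I}$ is a family of second laws and $p\not\preceq q$, then
$g_i(p)>g_i(q)$ for infinitely many $i$. Hence, removing finitely many members always leaves
a family of second laws, and no family is minimal under inclusion.
\item No measurable set $S\subseteq\mathbb P_\Omega$ of positive measure has a finite family
of second laws.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $n\coloneqq|\Omega|$, and let $q^\downarrow$ be the non-increasing rearrangement of $q$.

(i) If $q\prec p$, then every index works, and $I$ is infinite. So let $p$ and $q$ be
incomparable, and suppose that $J\coloneqq\{i:g_i(p)>g_i(q)\}$ is finite. Choose $k<n$ with
$u_k(q)<u_k(p)$. For $k/n\leq t\leq1$, let $a^t$ have its first $k$ entries equal to $t/k$
and the others equal to $(1-t)/(n-k)$. Since $j\mapsto u_j(w)$ is concave, $a^t\preceq w$
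whenever $u_k(w)\geq t$. For $u_k(q)<t<u_k(p)$, let
\[
b^t\coloneqq(1-\lambda)q^\downarrow+\lambda(1,0,\dots,0),
\]
with $\lambda\in(0,1)$ chosen so that $u_k(b^t)=t$. Then $a^t\preceq p$, $q\preceq b^t$ and
$a^t\preceq b^t$.

In fact, $a^t\prec b^t$. Otherwise the two vectors would be equal, since both are
non-increasing. For $k\geq2$ this fails because $b^t_1>b^t_2$. For $k=1$ it would give
$q^\downarrow=a^{u_1(q)}\preceq p$, contrary to incomparability.

We can thus choose, for each $t$, a vector $\xi\in\mathbb Q^J$ with
$g_i(a^t)<\xi_i<g_i(b^t)$ for all $i\in J$. Two values $t>t'$ receive the same vector, so
$g_i(a^t)<g_i(b^{t'})$ for $i\in J$. For $i\notin J$ we have
$g_i(a^t)\leq g_i(p)\leq g_i(q)\leq g_i(b^{t'})$. Hence $a^t\preceq b^{t'}$, which
contradicts $u_k(a^t)=t>t'=u_k(b^{t'})$.

(ii) After shrinking $S$ and permuting $\Omega$, we may assume that all elements of $S$ are
non-increasing. On such vectors, $u_1,\dots,u_{n-1}$ are affine coordinates in which
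majorization is the coordinatewise order. By Fubini's theorem, the values of
$(u_1,\dots,u_{n-2})$ that are taken by at least two elements of $S$ include a set of
positive measure. Since $n\geq3$, there are uncountably many $t$ for which $S$ contains a
pair $a^t\prec b^t$ with $u_1(a^t)=u_1(b^t)=t$. Given a finite family, we separate each pair
by a rational vector as above. We find $t>t'$ with $a^t\preceq b^{t'}$, which is impossible.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Thermodynamics with restricted operations}

Let $d\in\mathbb P_\Omega$ be a Gibbs distribution at positive temperature. Partial
replacement by $d$ is then partial thermalization, and Corollary \ref{cor:classical} applies
regardless of which other controls are available.

\begin{corollary}
Let $|\Omega|\geq3$, and let $\mathcal O$ be any set of stochastic matrices fixing $d$ that
is closed under products and contains the maps $p\mapsto\lambda p+(1-\lambda)d$ for
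$0\leq\lambda\leq1$. Then there is no finite family of second laws.
\end{corollary}

Taking all stochastic matrices that fix $d$ gives $d$-majorization, and we recover
\cite[Theorem 2]{HBG}, with no need to approximate $d$ by rational distributions. Since
convexity is not required, the corollary also covers the Markovian thermal processes of
\cite{LK}, with infinite relaxation times allowed. The same conclusion holds for states with
coherence by Theorem \ref{thm:quantum}.

\subsection{Entanglement and coherence}

Theorem \ref{thm:quantum} does not require a description of the possible transitions, so it
can be used where no explicit criterion is at hand.

\begin{corollary}
Neither of the following has a finite family of second laws, even after a null set of states
is discarded:
\begin{enumerate}[label=(\roman*)]
\item exact or approximate conversion by local operations and classical communication, on the
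density matrices of $\mathbb C^a\otimes\mathbb C^b$ with $a,b\geq2$;
\item conversion by the channels that preserve the set of diagonal states, on $\mathcal D_n$
with $n\geq2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take as $F$ the separable and the diagonal states, respectively. In each case the operations
preserve $F$, form a convex set that is closed under composition, and include the identity
and the preparations of free states. In dimension at least three, Theorem
\ref{thm:quantum}(i) applies. In (ii) with $n=2$, the theory is closed and $F$ is not a ball.
It is therefore not radial, by Theorems \ref{thm:quantum}(ii) and \ref{thm:main}(ii), and
Theorem \ref{thm:main}(i) applies.
\end{proof}

\section{Conclusion}

We have shown that the need for infinitely many second laws, found in \cite{HBG} for
majorization, follows from little more than the possibility of mixing with free states.
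Among the closed theories of Definition \ref{def:theory}, only the radial ones have a finite
family, and they never need more than two functions. There are no radial theories on a
quantum system of finite dimension at least three, and those on a qubit or on a classical
system can be listed.

Our arguments concern deterministic conversions by affine maps on a fixed finite-dimensional
state space. They do not cover catalytic conversion, where a single free energy can suffice
once correlations with the catalyst are allowed \cite{SS}. We also leave open the case of
infinite dimension, in which $F$ may have empty relative interior, and the problem of
counting monotones that are not required to be strict.

\begin{thebibliography}{99}

\bibitem{ABZ}
J.~C.~R. Alcantud, G.~Bosi and M.~Zuanon.
Richter--Peleg multi-utility representations of preorders.
\emph{Theory and Decision} 80, 443--450, 2016.

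\bibitem{AVS}
J.~Ao, J.~I. de~Vicente and A.~Streltsov.
Total ordering of resources: a quantum-classical separation.
arXiv:2610.08062, 2026.

\bibitem{CG}
E.~Chitambar and G.~Gour.
Quantum resource theories.
\emph{Rev. Mod. Phys.} 91, 025001, 2019.

\bibitem{DGKS}
C.~Datta, R.~Ganardi, T.~V. Kondra and A.~Streltsov.
Is there a finite complete set of monotones in any quantum resource theory?
\emph{Phys. Rev. Lett.} 130, 240204, 2023.

\bibitem{Debreu}
G.~Debreu.
Representation of a preference ordering by a numerical function.
In \emph{Decision Processes}, 159--165. Wiley, 1954.

\bibitem{FL}
K.~Fang and Z.-W. Liu.
No-go theorems for quantum resource purification.
\emph{Phys. Rev. Lett.} 125, 060405, 2020.

\bibitem{GS}
T.~Gonda and R.~W. Spekkens.
Monotones in general resource theories.
arXiv:1912.07085, 2019.

\bibitem{Gour}
G.~Gour.
Infinite number of conditions for local mixed-state manipulations.
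\emph{Phys. Rev. A} 72, 022323, 2005.

\bibitem{HBG}
P.~Hack, D.~A. Braun and S.~Gottwald.
Majorization requires infinitely many second laws.
arXiv:2207.11059, 2022.

\bibitem{HBGdim}
P.~Hack, D.~A. Braun and S.~Gottwald.
On a geometrical notion of dimension for partially ordered sets.
arXiv:2203.16272, 2022.

\bibitem{HO}
M.~Horodecki and J.~Oppenheim.
Fundamental limitations for quantum and nanoscale thermodynamics.
\emph{Nat. Commun.} 4, 2059, 2013.

\bibitem{LY}
E.~H. Lieb and J.~Yngvason.
The physics and mathematics of the second law of thermodynamics.
\emph{Phys. Rep.} 310, 1--96, 1999.

\bibitem{LK}
M.~Lostaglio and K.~Korzekwa.
Continuous thermomajorization and a complete set of laws for Markovian thermal processes.
\emph{Phys. Rev. A} 106, 012426, 2022.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin and B.~C. Arnold.
\emph{Inequalities: Theory of Majorization and Its Applications}.
Second edition, Springer, 2011.

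\bibitem{Schmeidler}
D.~Schmeidler.
A condition for the completeness of partial preference relations.
\emph{Econometrica} 39, 403--404, 1971.

\bibitem{SS}
N.~Shiraishi and T.~Sagawa.
Quantum thermodynamics of correlated-catalytic state conversion at small scale.
\emph{Phys. Rev. Lett.} 126, 150502, 2021.

\bibitem{Sierpinski}
W.~Sierpi\'nski.
Un th\'eor\`eme sur les continus.
\emph{T\^ohoku Math. J.} 13, 300--303, 1918.

\end{thebibliography}

\end{document}
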